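# Barrier and penalty path-following with single Newton steps for degenerate linearly constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier and penalty methods with one full Newton step per parameter value are analyzed for linearly constrained convex problems, without linear independence of the active constraints and without strict complementarity. The objective may be linear, convex quadratic, or strongly convex with locally Lipschitz Hessian. The solution set is assumed to be nonempty and bounded, barriers require a Slater point, and the iteration starts near the path at an arbitrary parameter value. For a class of kernels containing the logarithmic barrier, the power barriers and the exponential penalty, $O(\ln^2(1/\varepsilon))$ steps yield accuracy $\varepsilon$. A fixed reduction factor, and hence $O(\ln(1/\varepsilon))$ steps, suffices for the logarithmic and power barriers, and for the whole class on linear programs. For the exponential penalty the squared logarithm is necessary on a degenerate quadratic program if the iterates are to stay near the path. For the $p$-th power barrier on linear and quadratic programs we give a reduction factor that depends only on $p$ and the matrices. The Dikin–Stewart–Todd condition number enters it with the exponent $p/(p+2)$, which is optimal among fixed factors.

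**AMS Subject Classifications:** 49M15, 65K05, 90C25, 90C51

**Key words:** barrier methods, penalty methods, SUMT, Newton's method, degeneracy, condition number, complexity

## 1 Introduction

A barrier or penalty method replaces a constrained problem by unconstrained problems depending on a parameter $s>0$. Its cost is determined by how fast $s$ may be reduced when each of these problems receives only one Newton step. For the logarithmic barrier on linear and quadratic programs, self-concordance [13] answers this question without any nondegeneracy assumption. Other classical choices, such as the inverse barrier of SUMT [6] or the exponential penalty, are not self-concordant.

Al-Mutairi, Grossmann and Tuan [1] treated a general class of such methods directly. They proved that the rule $s_{k+1}=\nu s_k$ with one Newton step per level converges, provided that the objective is strongly convex, the active constraints are linearly independent, strict complementarity holds, and $s_0$ is small. Grossmann and Zadlo [9] extended the approach to nonlinear constraints, again for regular solutions.

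Degenerate problems have been studied mainly for the logarithmic barrier (cf. [8], [20]). For other functions the asymptotic behavior of the path is known (cf. [2], [4]), but this does not give a count of Newton steps. The bounds of den Hertog, Roos and Terlaky [10] for inverse barriers on general linear programs are not polynomial in the input length. Generalized self-concordance [16] covers exponential terms, and Laude [11] uses it to analyze proximal multiplier methods, which are different algorithms.

Our aim is to remove the regularity assumptions of [1] while keeping its iteration. The main result, Theorem 3, needs neither linear independence, strict complementarity, strong convexity, nor a small $s_0$. It applies to a class of kernels ranging from the logarithmic barrier to the exponential penalty. In particular, it gives $O(\sqrt m\,\bar\chi^{2/3}\ln(s_0/\varepsilon))$ steps for SUMT on a linear program with $m$ constraints and condition number $\bar\chi$. For the logarithmic barrier on linear and quadratic programs it recovers the classical bound. Theorem 4 covers all kernels of [1] and extends the convergence theorem of that paper to dependent constraints, under a form of strict complementarity. Theorems 5 and 6 determine in what sense the parameter rules are sharp. As in [1], a starting point near the path is assumed to be given.

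The basic tool is the uniform boundedness of weighted projections, due to Dikin [5], Stewart [15] and Todd [17] (see [7] for quadratic programs). Vavasis and Ye [19] made it the basis of a complexity analysis for the logarithmic barrier. The proof of Theorem 6 uses norms weighted by maximal products along paths. Ma, Végh and Vladu [18], building on Rump [14], used this device to halve the exponent of the handicap for sufficient complementarity problems. Our addition to it is a bound on such products in terms of $\bar\chi$.

We consider
$$f(x):=c^Tx+h(Bx)\to\min\quad\text{subject to}\quad g(x):=Ax-b\le0. \tag{1.1}$$
Here $A$ is an $(m,n)$-matrix with rows $a_i^T$, $B$ is an $(l,n)$-matrix with $l\ge0$, and $h$ has a locally Lipschitz Hessian with $\nabla^2h\succeq I$ (cf. [12]). The choice $B=\sqrt\mu\,I$ gives all strongly convex objectives with locally Lipschitz Hessian. We call (1.1) *quadratic* if $l=0$ or $h=\frac12\|\cdot\|^2$. This covers linear and convex quadratic programs.

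The solution set is assumed to be nonempty and bounded. Consequently the matrix $\hat A:=\binom AB$, with $N:=m+l$ rows $\hat a_j^T$, has rank $n$. We fix a solution $x^*$, put $f^*:=f(x^*)$ and $I_0:=\{i:g_i(x^*)=0\}$, and denote by $y^*$ any multiplier:
$$\nabla f(x^*)+A^Ty^*=0,\qquad y^*\ge0,\qquad y^{*T}g(x^*)=0. \tag{1.2}$$
Unmarked norms are Euclidean or spectral. The letter $C$ denotes constants that may depend on the problem, the kernel and $s_0$, but not on $s$ or the iteration index.

## 2 Kernels and the paths they generate

Let $J=(-\infty,0)$ or $J=\mathbb R$. A *kernel* is a convex, nondecreasing $C^1$ function $\psi:J\to[0,\infty)$ such that $\psi\to\infty$ at the right end of $J$ and $|r|\psi(r)$ is bounded as $r\to-\infty$. Following [1], we minimize
$$F_s(x):=f(x)+\sum_{i=1}^m\varphi(g_i(x),s),\qquad \partial_t\varphi(t,s)=\psi(t/s),$$
over $\Omega:=\{x:g(x)\in J^m\}$. We assume $\Omega\ne\emptyset$, which for barriers is Slater's condition. The Hessian of $F_s$ is
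$$H(x,s)=B^T\nabla^2h(Bx)B+A^TDA,\qquad D=\operatorname{diag}(d_i),\quad d_i:=s^{-1}\psi'(g_i(x)/s).$$

If $\psi,\psi'>0$, we put $\ell:=\psi/\psi'$ and call $E(r):=r/\ell(r)$ the *elasticity* of $\psi$. Such a kernel is called *regular* if

1. $\psi\in C^2$, and both $\ln\psi$ and $1/\psi$ are convex;
2. $|r\ell'(r)|\le K\ell(r)$ on $J$ for some constant $K$.

The main examples are:

- the **$p$-th power barrier** $\psi(r)=|r|^{-(p+1)}$, $p\ge0$, with $\ell(r)=|r|/(p+1)$, $E\equiv-(p+1)$ and $K=1$. Here $p=0$ is the logarithmic barrier and $p=1$ is SUMT;
- the **exponential penalty** $\psi(r)=e^r$, with $\ell\equiv1$, $E(r)=r$ and $K=0$.

Regular kernels have the following properties.

a) Condition 1 is equivalent to $-1\le\ell'\le0$. Hence $\ell$ is nonincreasing, $\psi\ell$ is nondecreasing, and
$$1/\ell\le(\ln\psi')'=(1-\ell')/\ell\le2/\ell. \tag{2.1}$$

b) If $J=(-\infty,0)$, then $\ell(0-)=0$, because $\ln\psi$ is unbounded near $0$. Thus $\ell(r)\le|r|$.

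c) The derivative $\psi'=\psi/\ell$ maps $J$ increasingly onto $(0,\infty)$. We define $r^\circ(s)$ by $\psi'(r^\circ(s))=s$ and set $\lambda(s):=\psi(r^\circ(s))=s\ell(r^\circ(s))$. By (2.1), $0<s\lambda'/\lambda\le1$.

d) $|E'|=|1-r\ell'/\ell|/\ell\le(1+K)\psi'/\psi$.

**Theorem 1** *Let $\psi$ be a kernel, and let $\psi'>0$ or $f$ be strongly convex. Then $F_s$ has a unique minimizer $x(s)\in\Omega$, which is $C^1$ in $s>0$. With $r_i(s):=g_i(x(s))/s$ and $y_i(s):=\psi(r_i(s))$,*
$$\nabla f(x(s))+A^Ty(s)=0,\qquad H(x(s),s)\,\dot x(s)=A^TD\,r(s). \tag{2.2}$$
*For every $s_0>0$ there are $\bar r\in J$ and $C$ such that, for $0<s\le s_0$,*
$$r_i(s)\le\bar r,\qquad f(x(s))-f^*\le Cs,\qquad\|B(x(s)-x^*)\|^2\le Cs. \tag{2.3}$$
*If $y_i^*>0$, then $r_i(s)$ is also bounded below on $(0,s_0]$.*

**Proof:** The closure of $\varphi(\cdot,s)$ has recession function $0$ on $t\le0$ and $+\infty$ on $t>0$. So the closure of $F_s$ has the same directions of recession as (1.1), namely none, and it attains its minimum (cf. [2]). At a boundary point of $\Omega$ its derivative towards a point of $\Omega$ is $-\infty$, so minimizers lie in $\Omega$. Since $H$ is positive definite, the minimizer is unique, and the implicit function theorem gives (2.2).

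From $\nabla^2h\succeq I$, (1.2) and (2.2) we obtain
$$\|B(x(s)-x^*)\|^2\le(y^*-y)^T\big(g(x(s))-g(x^*)\big)\le s\sum_i\big(y_i^*-\psi(r_i)\big)r_i. \tag{2.4}$$
If $J=\mathbb R$, each summand is bounded above as a function of $r_i$ and tends to $-\infty$ as $r_i\to+\infty$. The sum is nonnegative, so $r_i\le\bar r$.

If $J=(-\infty,0)$, choose $z$ with $g_i(z)\le-\delta<0$ for all $i$. The point $x(s)$ is feasible and minimizes $f+y^Tg$. Hence
$$\delta\sum_iy_i\le f(z)-f^*+s\sum_i|r_i|\psi(r_i). \tag{2.5}$$
Since $|r|\psi(r)\le C+\delta\psi(r)/(2s_0)$ on $J$, the vector $y(s)$ is bounded. Again $r_i\le\bar r\in J$.

In both cases $-r\psi(r)\le C$ for $r\le\bar r$, and therefore $f(x(s))-f^*\le-y^Tg(x(s))\le Cs$. Finally, (2.4) gives both the last bound in (2.3) and $-\sum_iy_i^*r_i\le C$. The latter proves the final assertion. ∎

## 3 The Newton step at a fixed parameter level

One Newton step maps $x\in\Omega$ to $\tilde x:=x-H(x,s)^{-1}\nabla F_s(x)$. With $e:=x-x(s)$ and $\bar H:=\int_0^1H(x-\tau e,s)\,d\tau$, we have
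$$H(x,s)\,(\tilde x-x(s))=(H(x,s)-\bar H)\,e. \tag{3.1}$$
To estimate the solutions of such systems we use the condition number
$$\bar\chi:=\max_{\mathcal B}\|\hat A\hat A_{\mathcal B}^{-1}\|\ge1,$$
where $\hat A_{\mathcal B}$ runs through the nonsingular submatrices formed by $n$ rows of $\hat A$. For every positive diagonal $\hat D$, the matrix $(\hat A^T\hat D\hat A)^{-1}\hat A^T\hat D$ is a convex combination of the maps $v\mapsto\hat A_{\mathcal B}^{-1}v_{\mathcal B}$ (see [3]). This gives the bound of [5], [15], [17]:
$$\|P\|\le\bar\chi,\qquad P:=\hat A(\hat A^T\hat D\hat A)^{-1}\hat A^T\hat D. \tag{3.2}$$

**Lemma 1** *(i) Let $D$ be positive diagonal, $\hat D:=\operatorname{diag}(D,I)$, $I\preceq W\preceq\Lambda I$ and $H:=A^TDA+B^TWB$. Then $T:=\hat AH^{-1}\hat A^T\hat D$ satisfies*
$$\|T\|\le\chi:=\bar\chi+(\Lambda-1)\bar\chi^2,\qquad\|\hat D^{1/2}T\hat D^{-1/2}\|\le1.$$
*(ii) If $\hat A^Tv$ lies in the span of certain rows of $\hat A$, then $\hat A^Tv=\hat A^T\xi$ for some $\xi$ supported on these rows with $\|\xi\|\le\bar\chi\|v\|$.*

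**Proof:** (i) The second bound follows from $H\succeq H_0:=\hat A^T\hat D\hat A$. For the first, put $z:=H^{-1}\hat A^T\hat Dv$, $z_0:=H_0^{-1}\hat A^T\hat Dv$ and $R:=W-I$. Then
$$H_0(z_0-z)=B^TRBz.$$
Multiplying by $(z_0-z)^T$ yields $\|R^{1/2}Bz\|\le\|R^{1/2}Bz_0\|$. Hence $\|RBz\|\le(\Lambda-1)\bar\chi\|v\|$ by (3.2). The displayed equation also shows that $\hat A(z_0-z)=P\binom0{RBz}$. A second use of (3.2) proves the claim.

(ii) Extend a maximal independent subset of the given rows to a basis $\mathcal B$, and take $\xi_{\mathcal B}:=(\hat A\hat A_{\mathcal B}^{-1})^Tv$, with zeros elsewhere. ∎

Now let $\psi$ be regular and fix $s_0>0$. We measure each constraint on its own scale and treat the rows of $B$ as constraints of weight one. For $x\in\Omega$ put $r_j:=g_j(x)/s$ if $j\le m$, and $r_j:=r^\circ(s)$ if $j>m$. For $j=1,\dots,N$ define
$$d_j:=\psi'(r_j)/s,\qquad\sigma_j:=s\ell(r_j),\qquad u_j:=d_j\sigma_j=\psi(r_j).$$
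Thus $d_j=1$ and $\sigma_j=u_j=\lambda(s)$ for $j>m$. With $S:=\operatorname{diag}(\sigma_j)$ let
$$\|e\|_{x,s}:=\|S^{-1}\hat Ae\|,\qquad\|e\|_s:=\|e\|_{x(s),s}.$$
To first order, $a_i^Te/\sigma_i$ is the relative change that the step $e$ causes in the multiplier estimate $u_i$.

By (2.3) there is a ball $\mathcal U$ containing all points within distance $\lambda(s_0)$ of $\{Bx(s):0<s\le s_0\}$. Let $\Lambda$ be a bound and $M$ a Lipschitz constant for $\nabla^2h$ on $\mathcal U$. For quadratic problems we take $\Lambda=1$ and $M=0$, so that $\chi=\bar\chi$. Finally, set
$$\kappa:=\chi^\alpha\ \text{ with }\alpha:=\frac p{p+2}\quad\text{for the $p$-th power barrier},\qquad\kappa:=N\chi\quad\text{otherwise}.$$

**Lemma 2** *For $x\in\Omega$ with $Bx\in\mathcal U$ and any $\xi\in\mathbb R^N$,*
$$\|H(x,s)^{-1}\hat A^T\xi\|_{x,s}\le\kappa\,\|(\xi_j/u_j)_j\|.$$

**Proof:** We have $S^{-1}\hat AH^{-1}\hat A^T\xi=\tilde T(\xi_j/u_j)_j$ with $\tilde T:=S^{-1}TS$. If $r_j\ge r_i$, then $\sigma_j\le\sigma_i$ and $|\tilde T_{ij}|\le\chi$. If $r_j<r_i$, then $d_j\sigma_j^2\le d_i\sigma_i^2$, because $\psi\ell$ is nondecreasing. Together with $|T_{ij}|\le(d_j/d_i)^{1/2}$ this gives $|\tilde T_{ij}|\le1$. Hence $\|\tilde T\|\le N\chi$.

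For the power barrier, $\sigma_j$ is proportional to $d_j^{-\theta}$ with $\theta:=1/(p+2)$, so $\tilde T=\hat D^\theta T\hat D^{-\theta}$. Apply the three-lines theorem to $\zeta\mapsto\hat D^\zeta T\hat D^{-\zeta}$ on the strip $0\le\operatorname{Re}\zeta\le\frac12$. With Lemma 1(i) it gives $\|\tilde T\|\le\chi^{1-2\theta}=\chi^\alpha$. ∎

**Theorem 2** *Let $\psi$ be regular, $0<s\le s_0$ and $t:=\|x-x(s)\|_s\le\frac14$. Then $x\in\Omega$ and*
$$\|\tilde x-x(s)\|_s\le\gamma t^2,\qquad\gamma:=\kappa\,\big(4+M\lambda(s_0)\big).$$

**Proof:** On the segment from $x(s)$ to $x$, each $r_i$ moves by at most $t\,\ell(r_i(s))$. By b) the segment lies in $\Omega$, and its image under $B$ lies in $\mathcal U$. By a), each $\sigma_j$ stays between $1-t$ and $1+t$ times its value at $x(s)$. So (2.1) yields, for $0\le\tau\le1$,
$$\Big|\ln\frac{d_i(x-\tau e)}{d_i(x)}\Big|\le\frac{2\tau t}{1-t}\le\frac83\tau t. \tag{3.3}$$
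Let $\bar d_i$ be the mean of $d_i$ over the segment. Since $|\exp(v)-1|\le\frac32|v|$ for $|v|\le\frac23$, we obtain
$$|1-\bar d_i/d_i(x)|\le2t. \tag{3.4}$$

The right-hand side of (3.1) equals $\hat A^T\xi$, where $\xi_i=(d_i(x)-\bar d_i)\,a_i^Te$ for $i\le m$. The last $l$ components of $\xi$ have norm at most $\frac M2\|Be\|^2$, and $\|Be\|\le t\lambda(s)$. With $u$ evaluated at $x$, it follows that
$$\|(\xi_j/u_j)_j\|\le\big(2+\tfrac12M\lambda(s_0)\big)\,t\,\|e\|_{x,s}.$$
Now apply Lemma 2. Passing between $\|\cdot\|_{x,s}$ and $\|\cdot\|_s$ costs the factor $(1+t)/(1-t)\le\frac53$. ∎

## 4 Path-following with one Newton step per level

On degenerate problems the path need not be Lipschitz continuous at $s=0$. We therefore estimate its speed in the local norm. Put
$$V(s):=\max\{1+K,\ \|s\dot x(s)\|_s\}.$$

**Lemma 3** *Let $\psi$ be regular and $0<s\le s_0$. Then*

*(i) $V(s)\le C\,(1+\ln(s_0/s))$;*

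*(ii) $V(s)\le C$ if $l=0$ or if $E$ is bounded at $-\infty$;*

*(iii) $V(s)\le2(p+1)\sqrt m\,\kappa$ for the $p$-th power barrier;*

*(iv) $\big|s\frac d{ds}\ln\sigma_j(x(s),s)\big|\le2V(s)$ for all $j$.*

**Proof:** Equation (2.2) can be written as
$$H\,s\dot x=\sum_iE(r_i)\,y_ia_i. \tag{4.1}$$
So (iii) follows from Lemma 2. For $j\le m$ the derivative in (iv) equals $1-r_j\ell'/\ell+\ell'\,s\,a_j^T\dot x/\sigma_j$, which has modulus at most $2V(s)$. For $j>m$ use c).

For (i) and (ii) we show that constraints with very small multipliers contribute only a bounded amount, however large their elasticity is. There are only finitely many subspaces spanned by rows of $\hat A$. Choose $\tau_*<\min\{0,\bar r\}$ such that $m\,\psi(\tau_*)\max_i\|a_i\|$ is smaller than every positive distance from $c$ to one of them. Put $\tau_0:=\tau_*$ if $l=0$, and $\tau_0:=\min\{\tau_*,r^\circ(s)\}$ otherwise. For $\tau\le\tau_0$ let
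$$I(\tau):=\{i\le m:r_i(s)<\tau\},\qquad w(\tau):=\sum_{i\in I(\tau)}y_ia_i.$$

By (2.2), $c+w(\tau)$ lies in the span $\mathcal L$ of the rows of $\hat A$ outside $I(\tau)$. The choice of $\tau_*$ forces $c\in\mathcal L$, and hence $w(\tau)\in\mathcal L$. All these rows have $u_j\ge\psi(\tau)$. Lemma 1(ii) and Lemma 2 therefore give
$$\|H^{-1}w(\tau)\|_s\le\kappa\bar\chi\sum_{i\in I(\tau)}\frac{y_i}{\psi(\tau)}.$$
The right-hand side of (4.1) equals
$$\sum_iE(\max\{r_i,\tau_0\})\,y_ia_i-\int_{-\infty}^{\tau_0}E'(\tau)\,w(\tau)\,d\tau .$$
Using d) and $y_i\int_{r_i}^{\tau_0}\psi'/\psi^2\,d\tau\le1$, we arrive at
$$\|s\dot x\|_s\le\kappa\sqrt m\max_{[\tau_0,\bar r]}|E|+(1+K)\,\kappa\bar\chi\,m.$$
This proves (ii). For (i), let $r^\circ(s)\le r\le\tau_*$. By a),
$$\frac{\tau_*-r}{\ell(r)}\le\int_r^{\tau_*}\frac{d\tau}{\ell(\tau)}\le\ln\frac{\psi'(\tau_*)}s,$$
so $|E(r)|\le|E(\tau_*)|+\ln(\psi'(\tau_*)/s)$. ∎

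The method is that of [1], except that the reduction factor may vary.

**One-step path-following algorithm**

*Step 1:* Choose $0<\varepsilon<s_0$ and $x_0\in\Omega$ near $x(s_0)$. Set $k:=0$.

*Step 2:* If $s_k\le\varepsilon$, stop. Otherwise compute $x_{k+1}:=x_k-H(x_k,s_k)^{-1}\nabla F_{s_k}(x_k)$.

*Step 3:* Set $s_{k+1}:=\nu_ks_k$ and $k:=k+1$, and return to Step 2.

**Theorem 3** *Let $\psi$ be regular, let $s_0>0$ be arbitrary, and let $\|x_0-x(s_0)\|_{s_0}\le\rho:=1/(4\gamma)$. There is an $\eta>0$, independent of $\varepsilon$, such that the following holds for each of the rules*

*(A) $\ \nu_k=\exp\big(-\eta/(1+\ln(s_0/s_k))\big)$;*

*(B) $\ \nu_k=\nu\in[e^{-\eta},1)$, provided that $l=0$ or $E$ is bounded at $-\infty$.*

*All iterates lie in $\Omega$ and satisfy*
$$\|x_k-x(s_k)\|_{s_k}\le\rho, \tag{4.2}$$
$$|f(x_k)-f^*|\le Cs_k,\qquad\max_ig_i(x_k)\le Cs_k,\qquad\|B(x_k-x^*)\|^2\le Cs_k. \tag{4.3}$$
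*The algorithm stops after at most $\lceil(1+\ln(s_0/\varepsilon))^2/(2\eta)\rceil$ steps under (A), and after at most $\lceil\ln(s_0/\varepsilon)/\ln(1/\nu)\rceil$ steps under (B).*

**Proof:** Let $V_k$ be the maximum of $V$ on $[s_{k+1},s_k]$. By Lemma 3(i) and (ii), a sufficiently small $\eta\le1$ ensures under either rule that
$$V_k\ln(1/\nu_k)\le\rho/4. \tag{4.4}$$
Assume (4.2) for some $k$. Since $\rho\le1/16$, Theorem 2 gives $\|x_{k+1}-x(s_k)\|_{s_k}\le\rho/4$. By Lemma 3(iv) and (4.4), the norms $\|\cdot\|_s$ with $s\in[s_{k+1},s_k]$ differ by a factor of at most $e^{\rho/2}\le2$. Hence
$$\|x_{k+1}-x(s_{k+1})\|_{s_{k+1}}\le\frac\rho2+2\int_{s_{k+1}}^{s_k}\|s\dot x(s)\|_s\,\frac{ds}s\le\rho. \tag{4.5}$$
This proves (4.2), and $x_k\in\Omega$ follows from Theorem 2.

For (4.3) write $s=s_k$ and $e=x_k-x(s)$. We use only $\|e\|_s\le1$. Since $r+\ell(r)$ and $\psi\ell$ are nondecreasing,
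$$g_i(x_k)\le s\big(\bar r+\ell(\bar r)\big),\qquad|\nabla f(x(s))^Te|\le\sum_iy_i\sigma_i\le ms\,(\psi\ell)(\bar r),$$
$$\|Be\|^2\le\lambda(s)^2\le s\,(\psi\ell)(r^\circ(s_0)).$$
Together with (2.3) and Taylor's formula, these give the upper bounds in (4.3). The lower bound for $f(x_k)$ follows from $f(x_k)\ge f^*-y^{*T}g(x_k)$.

Under (A), the numbers $L_k:=1+\ln(s_0/s_k)$ satisfy $L_{k+1}=L_k+\eta/L_k$, so $L_k^2\ge2\eta k$. The count under (B) is immediate. ∎

Inserting Lemma 3(iii) into (4.4) gives explicit constants.

**Corollary 1** *For a quadratic problem and the $p$-th power barrier, Theorem 3 holds under rule (B) with*
$$\rho=\frac1{16\,\bar\chi^{\,p/(p+2)}},\qquad\eta=\frac1{128\,(p+1)\sqrt m\;\bar\chi^{\,2p/(p+2)}},$$
*whatever $b$, $c$ and $s_0$ are.*

**Remark 1** Consider a linear program with a totally unimodular matrix $A$. Then $\bar\chi\le\sqrt{mn}\le m$, so SUMT stops after $O(m^{7/6}\ln(s_0/\varepsilon))$ steps. The constant in (4.3) is controlled as well. For the $p$-th power barrier on a linear program, the estimates above give $f(x_k)-f^*\le2s_k\sum_iy_i^{p/(p+1)}$. Moreover, (2.5) with $z=x_0$ gives
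$$\sum_iy_i\le\max\big\{2(f(x_0)-f^*)/\delta,\ m(2s_0/\delta)^{p+1}\big\}.$$
For totally unimodular $A$, the number of SUMT steps needed for objective accuracy $\varepsilon$ is therefore polynomial in $\ln(1/\varepsilon)$ and the encoding length of $A,b,c,x_0,s_0$. □

The class of [1] also contains kernels that are not regular, such as the loss functions $\max\{0,r\}^a$ with $a>1$. For the whole of that class, linear independence can still be dropped.

**Theorem 4** *Let $f$ be strongly convex. Let $\psi$ be a kernel such that $\psi'$ is locally Lipschitz, $r^2\psi'(r)$ is bounded at $-\infty$, and $|\psi'(r)-\psi'(r')|\le L|1/r-1/r'|$ for $r,r'\le-1$. Assume*
$$\liminf_{s\to0}y_i(s)>0,\qquad i\in I_0. \tag{4.6}$$
*Then there are $\bar s,\rho>0$ and $\nu\in(0,1)$ such that, if $s_0\le\bar s$, $\|x_0-x(s_0)\|\le\rho s_0$ and $\nu_k=\nu$, all iterates lie in $\Omega$ and satisfy*
$$\|x_k-x(s_k)\|\le\rho s_k,\qquad\|x_k-x^*\|\le Cs_k.$$
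*Condition (4.6) holds if some multiplier is strictly complementary and, in addition, either $\psi>0$ or the active constraints are linearly independent.*

**Proof:** Take $B=\sqrt\mu\,I$. By (2.3), $x(s)\to x^*$. Near $x^*$ the matrices $H^{-1}$ and $H^{-1}A^TD$ are uniformly bounded, the latter by Lemma 1(i), which extends to $D\succeq0$ by continuity.

By (2.3) and (4.6), for small $s$ the numbers $r_i(s)$, $i\in I_0$, lie in a compact subset of $\{r\in J:\psi(r)>0\}$. On this open set $\psi'>0$, by convexity and $\psi(-\infty)=0$. So there is $\rho_0>0$ such that, for small $s$ and $\|e\|\le\rho_0s$, we have $x=x(s)+e\in\Omega$ and
$$|d_i(x)-\bar d_i|\le Cd_i(x)\|e\|/s\quad(i\in I_0),\qquad|d_i(x)-\bar d_i|\le C\|e\|\quad(i\notin I_0).$$
The second bound uses the condition with $L$ and the fact that $g_i$ stays away from zero for $i\notin I_0$. In (3.1), estimate the active terms with $H^{-1}A^TD$ and all other terms with $H^{-1}$. This gives $\|\tilde x-x(s)\|\le c_1\|e\|^2/s$.

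Split (2.2) in the same way. For $i\in I_0$ the numbers $r_i$ are bounded, and for $i\notin I_0$ so are the numbers $d_ir_i=r_i^2\psi'(r_i)/g_i(x(s))$. Hence $\|\dot x\|\le c_2$ for small $s$. Choose $\rho\le\rho_0$ with $c_1\rho\le\frac12$, and then $\nu$ with $\rho/2+c_2(1-\nu)\le\nu\rho$. Induction gives $\|x_k-x(s_k)\|\le\rho s_k$, and thus $\|x_k-x^*\|\le(\rho+c_2)s_k$.

If $\psi>0$ and $y^*$ is strictly complementary, (4.6) follows from the last assertion of Theorem 1. Under linear independence the multiplier is unique. The bounded path $y(s)$ then converges to it, since all its limit points are multipliers. ∎

## 5 Sharpness of the parameter rules

We first show that the proviso in rule (B) cannot be omitted, and that rule (A) has the right order for the exponential penalty. Consider
$$\tfrac12x^2\to\min\quad\text{subject to}\quad x\le0, \tag{5.1}$$
which satisfies all assumptions of [1] except strict complementarity.

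**Theorem 5** *Let the iteration of Steps 2 and 3 be applied to (5.1).*

*(i) If $\psi$ is regular and $E$ is unbounded at $-\infty$, then no $s_0$ and no fixed $\nu\in(0,1)$ yield $\|x_k-x(s_k)\|_{s_k}\le\frac14$ for all $k$.*

*(ii) Let $\psi=\exp$ and $R>0$, and fix a sufficiently small $s_0$. Any choice of $\nu_k\in(0,1]$ for which $|x_k-x(s_k)|\le Rs_k$ holds throughout needs at least $c_R\ln^2(1/\varepsilon)$ steps to reach $s_k\le\varepsilon$, for all small $\varepsilon$. Here $c_R>0$ depends only on $R$.*

**Proof:** The path is given by $x(s)=-\psi(r)$ and $s=\psi(r)/|r|$ with $r<0$. Put $w:=-\ln|x(s)|$ and $Q:=|E(r)|$. The scale
$$\sigma(s)=\psi(r)\ell(r)/|r|=|x(s)|/Q$$
is nondecreasing in $s$.

In both cases the assumed closeness gives $|x_k-x(s_k)|\le R\sigma(s_k)$, with $R=\frac14$ in (i). Also $|1-\bar H/H|\le e^R$; in (i) this follows from (3.4). So (3.1) gives $|x_{k+1}-x(s_k)|\le Re^R\sigma(s_k)$. With $R':=R(1+e^R)$ we obtain $|x(s_k)|-|x(s_{k+1})|\le R'\sigma(s_k)$, that is,
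$$1-\exp(w_k-w_{k+1})\le R'/Q_k. \tag{5.2}$$

(i) We have $dw/d\ln(1/s)=Q/(1+Q)$. Moreover, $Q$ is bounded away from zero for $s\le s_0$, because $|\ell'|\le1$. For fixed $\nu$, the increments $w_{k+1}-w_k$ thus lie between two positive constants. By (5.2) the sequence $Q_k$ is bounded. Since $|dQ/dw|\le1+K$ by d), $E$ is bounded at $-\infty$, a contradiction.

(ii) Here $Q=w$ and $we^w=1/s$. If $w_0\ge2R'$, then (5.2) gives $w_{k+1}-w_k\le2R'/w_k\le1$. Hence $w_{k+1}^2-w_k^2\le4R'+1$. Since $w\sim\ln(1/s)$, the claim follows. ∎

Next we halve the exponent of $\bar\chi$ in Corollary 1, at the cost of a higher power of the dimension. Let $P$ be as in (3.2), and put $\tilde P:=\hat D^\theta P\hat D^{-\theta}$ with $\theta=1/(p+2)$, and $\kappa=\bar\chi^{\,1-2\theta}$. In the manner of [18], define
$$\omega_i(\hat D):=\max\prod_{a=1}^q\frac{|\tilde P_{i_{a-1}i_a}|}{16}.$$
The maximum is taken over all chains $i=i_0,i_1,\dots,i_q$ of distinct indices with $q\ge0$, and the empty product is $1$.

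**Lemma 4** *We have $1\le\omega_i\le\kappa$ and $|\tilde P_{ij}|\le16\,\omega_i/\omega_j$. Moreover, $\ln\omega_i$ is Lipschitz continuous in $(\ln d_j)_j$ with constant $18N^2$ for the maximum norm.*

**Proof:** Since $\hat D^{1/2}P\hat D^{-1/2}$ is an orthogonal projection,
$$|P_{ij}|\le(d_j/d_i)^{1/2}. \tag{5.3}$$
So products of the $|\tilde P_{ij}|$ along closed chains are at most $1$, and allowing repeated indices does not change $\omega_i$. This gives $\omega_i\ge|\tilde P_{ij}|\,\omega_j/16$.

To bound $\omega_i$, we first work with $P$. Among all chains of distinct indices choose one that maximizes $\prod(|P_{i_{a-1}i_a}|/16)$. We claim that this maximum is at most $\bar\chi$. We may assume $q\ge1$ and relabel the chain as $0,1,\dots,q$.

Let $\mathcal I:=\{1,\dots,q-1\}$, and let $\Delta$ be the minor of $P$ with rows $0,\dots,q-1$ and columns $1,\dots,q$. Multiply the weights $d_j$, $j\in\mathcal I$, by $1+\tau$ with $\tau>0$. By the Sherman–Morrison–Woodbury formula, the entry $P_{0q}$ becomes
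$$P_{0q}-P_{0\mathcal I}\,(\tau^{-1}I+P_{\mathcal{II}})^{-1}P_{\mathcal Iq}.$$
By (3.2) this Schur complement has modulus at most $\bar\chi$. The eigenvalues of $P_{\mathcal{II}}$ lie in $[0,1]$. Multiplying by $\det(\tau^{-1}I+P_{\mathcal{II}})$ and letting $\tau\to\infty$ gives $|\Delta|\le\bar\chi$.

Put $t_0:=1$, $t_a:=P_{01}P_{12}\cdots P_{a-1,a}$ and $Z_{ab}:=P_{ab}\,t_a/t_b$. Then:

- $Z_{a-1,a}=1$;
- $|Z_{ab}|\le16^{-(b-a-1)}$ for $b>a+1$, since otherwise the shortcut from $a$ to $b$ would give a better chain;
- $|Z_{ab}|\le1$ for $b\le a$, by (5.3).

Hence the matrix $Y:=(4^{b-a}Z_{a-1,b})_{a,b=1}^q$ has unit diagonal and $|Y_{ab}|\le4^{-|a-b|}$. By Gershgorin's theorem, $|\det Y|\ge3^{-q}$. Since $\det Y=\Delta/t_q$, we get $|t_q|\le3^q\bar\chi$, which proves the claim.

Now take any chain of distinct indices, and let $\pi$ be its product of the $|P_{ij}|$. We have shown $\pi\le16^q\bar\chi$, and (5.3) gives $\pi\,(d_{i_0}/d_{i_q})^{1/2}\le1$. Its product of the $|\tilde P_{ij}|$ is therefore
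$$\pi\,(d_{i_0}/d_{i_q})^\theta\le\pi^{1-2\theta}\le16^q\kappa.$$
Thus $\omega_i\le\kappa$.

Finally, let $\ln\hat D$ move in a diagonal direction $X$ with $\|X\|\le1$. The derivative of $\tilde P$ is
$$\tilde PX(I-\tilde P)+\theta(X\tilde P-\tilde PX).$$
Its $(i,j)$ entry has modulus at most $(256N+32)\,\omega_i/\omega_j\le288N\omega_i/\omega_j$. Along a maximizing chain for $\omega_i$, every inequality $|\tilde P_{i_{a-1}i_a}|\le16\,\omega_{i_{a-1}}/\omega_{i_a}$ is an equality, as one sees by multiplying them. So each of the fewer than $N$ factors has logarithmic derivative of modulus at most $18N$. The function $\omega_i$ is locally Lipschitz along any line, and wherever it is differentiable its derivative is that of a maximizing chain. This proves the last assertion. ∎

**Theorem 6** *Let $\psi$ be the $p$-th power barrier and $\alpha=p/(p+2)$.*

*(i) Let (1.1) be quadratic, let $s_0>0$ be arbitrary, and let $\nu_k=\nu$ with*
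$$\|x_0-x(s_0)\|_{s_0}\le\frac1{300N^2\,\bar\chi^{\,\alpha}},\qquad0<\ln\frac1\nu\le\frac1{19200\,(p+1)N^3\,\bar\chi^{\,\alpha}}.$$
*Then all iterates lie in $\Omega$ and satisfy (4.3).*

*(ii) For every prescribed value $\bar\chi\ge\sqrt2$ there are a linear program with $m=2$, $n=1$ and an $s_0>0$ with the following property. If $x_0=x(s_0)$ and $\ln(1/\nu)\ge2^{p+3}\bar\chi^{\,-\alpha}$, then $x_2\notin\Omega$.*

**Proof:** (i) For quadratic problems the matrix $\tilde T$ of Lemma 2 equals $\tilde P$. Define
$$|e|_{x,s}:=\kappa\max_j\frac{|\hat a_j^Te|}{\sigma_j\omega_j},\qquad|e|_s:=|e|_{x(s),s}.$$
By Lemma 4,
$$\max_j\frac{|\hat a_j^Te|}{\sigma_j}\le|e|_{x,s}\le\kappa\|e\|_{x,s},\qquad|H^{-1}\hat A^T\xi|_{x,s}\le16N\kappa\max_j\frac{|\xi_j|}{u_j\omega_j}. \tag{5.4}$$

Put $\rho:=1/(300N^2)$ and suppose $t:=|x-x(s)|_s\le\rho$. The inclusion $x\in\Omega$ and the estimates (3.3) and (3.4) require only $|a_i^Te|\le t\sigma_i$ for each $i$, so they remain valid. By (3.3) and Lemma 4, the norms $|\cdot|_{x,s}$ and $|\cdot|_s$ differ by a factor of at most $\exp(56N^2t)\le\sqrt2$. In (3.1) the last $l$ components of $\xi$ now vanish. Therefore (3.4) and (5.4) give
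$$|\tilde x-x(s)|_s\le64Nt^2\le\rho/4.$$

By (4.1) and (5.4), $|s\dot x|_s\le\bar V:=16(p+1)N\kappa$. Along the path, for $i\le m$,
$$\Big|s\frac d{ds}\ln d_i\Big|=\Big|-1+(1-\ell')\Big(\frac{s\,a_i^T\dot x}{\sigma_i}-E\Big)\Big|\le3\bar V.$$
As in Lemma 3(iv), $|s\frac d{ds}\ln\sigma_j|\le2\bar V$. So $\ln(\sigma_j\omega_j)$ changes at rate at most $56N^2\bar V$ with respect to $\ln s$.

The hypothesis on $\nu$ says that $\bar V\ln(1/\nu)\le\rho/4$. Hence the norms $|\cdot|_s$ with $s\in[s_{k+1},s_k]$ differ by a factor of at most $2$. Since $|x_0-x(s_0)|_{s_0}\le\rho$, the induction (4.5) applies to these norms and yields $|x_k-x(s_k)|_{s_k}\le\rho$. In particular $\|x_k-x(s_k)\|_{s_k}\le\sqrt N\rho\le1$, which is all that the proof of (4.3) requires.

(ii) For $G\ge1$ consider
$$-x\to\min\quad\text{subject to}\quad x\le0,\quad G(x+1)\le0.$$
Here $\bar\chi=\sqrt{1+G^2}$. On the path $y_1+Gy_2=1$, and $x(s)$ runs through $(-\infty,-1)$. Choose $s_0$ with $x_0=x(s_0)=-1-G^{-\alpha}$. Then $x_1=x_0$, and with $y=y(s_0)$,
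$$\frac{Gy_2}{|x_0+1|}=y_1|x_0|^{p+1}\le2^{p+1}.$$
At $s_1=\nu s_0$ we therefore have
$$F_{s_1}'(x_1)=\nu^{p+1}-1,\qquad F_{s_1}''(x_1)\le\nu^{p+1}(p+1)(1+2^{p+1}).$$
Consequently
$$x_2-x_1\ge\frac{\nu^{-(p+1)}-1}{(p+1)(1+2^{p+1})}\ge\frac{\ln(1/\nu)}{1+2^{p+1}}\ge G^{-\alpha},$$
where the last step uses $\bar\chi\le\sqrt2\,G$. Thus $x_2\ge-1$. ∎

For SUMT, the largest fixed value of $\ln(1/\nu)$ that is safe for all linear programs with given $m\ge2$ and $\bar\chi$ thus cannot be of larger order than $\bar\chi^{-1/3}$ in general, and this order is attained. Theorem 6(ii) makes no claim about adaptive rules.

**Remark 2** Loss functions without condition (4.6) are not covered by our theorems, and the quadratic Newton estimate of [1] fails for them. For (5.1) with $\psi(r)=\max\{0,r\}^a$, $a>1$, we have $x(s)=0$. A Newton step from $x=rs$, $r>0$, gives
$$\frac{\tilde x}x=\frac{(a-1)r^{a-1}}{s+ar^{a-1}}\to\frac{a-1}a\qquad(s\to0)$$
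for every fixed $r$. So no bound $|\tilde x|\le C|x|^2/s$ holds on a ball of radius proportional to $s$. □
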